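\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rl}{R_{\mathrm{lin}}}

\begin{document}
\title{Asymptotically Optimal Non-Linear Computation Broadcast over Large Datasets: Generic Polynomial Demands and Three-User Aggregate Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node broadcasts one message to $K$ users, each of which stores some of the master's $N$ datasets and requests a non-linear function of them. We determine the asymptotically optimal rate for two classes of demands when the dataset size $m$ grows, while $K$, $N$ and the number of requested values stay fixed. For uniform data, any $K$, any assignment of datasets to users, and almost all polynomial demands of degree at most $D$ over a fixed finite field, the rate tends to the largest total demand of the users that miss part of a set of at most $D$ datasets. For three users, any assignment, and all demands that sum a fixed function over $m$ i.i.d.\ records with a strictly positive distribution, we give an explicit formula, both over finite fields and, to leading order, over the integers. The results follow by lifting the problem to a linear computation broadcast problem on a space of functions. For uniform data and demands of high analytic rank, we prove that this lifting is asymptotically optimal for $K\le3$, and for every $K$ under a nesting condition on the side information. The converses cover all codes and all blocklengths, and can exceed the genie-aided bound by a factor approaching $K$.
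\end{abstract}

\section{Introduction}
Many distributed computations turn large inputs into short outputs. Inner products, low-degree statistics and counting queries are typical examples. When several users request such values and each already stores part of the data, a coded broadcast can serve them together. Computation broadcast~\cite{SJ} asks how short this broadcast can be.

\subsection{Motivation and Contributions}
For linear demands, the optimal rate is known for two users~\cite{SJ}, for three users~\cite{YJ3}, and for almost all symmetric instances with sufficiently many users over large fields~\cite{YJK}. Deylam Salehi, Kizhakke Purakkal and Malak~\cite{DKM} studied the $K$-user problem with non-linear demands and subsets of the datasets as side information. They gave a characteristic-graph scheme and a genie-aided converse, and left open the gap between their upper and lower bounds.

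The genie-aided converse has a specific weakness. It pools the side information of several users, who can then evaluate every function of the pooled datasets. Separately, they can only cancel sums of functions that each of them can evaluate. We develop a converse that preserves this distinction, and obtain non-linear counterparts of the three-user and generic capacity theorems.

Our contributions are listed below. User $i$ stores the datasets indexed by $S_i\subseteq[N]$ and requests $b_i$ values. The parameters $K,N,b_i,D$ and the field $\Fq$ are fixed, and the blocklength tends to infinity before the dataset size $m$ does.
\begin{itemize}
\item For independent uniform datasets in $\Fq^m$, any $K$ and any sets $S_i$, almost all polynomial demands of degree at most $D$ have optimal rate
\[
\max_{T\subseteq[N],\,|T|\le D}\ \sum_{i:\,T\not\subseteq S_i}b_i\;-\;O\Big(\frac{\log m}{m}\Big)
\]
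(Theorem~\ref{th:generic}). Block designs, when they exist, minimize the leading term.

\item We associate with every instance a linear computation broadcast problem, whose rate $\Rl$ is always achievable. For independent uniform datasets and demands of rank at least $\lambda$ (Definition~\ref{def:rank}), the optimal rate is $\Rl-O(\log\lambda/\lambda)$ in two cases. The first is $K\le3$ with any sets $S_i$ (Theorem~\ref{th:three}). The second is any $K$ under a nesting condition, which holds, for example, when the $S_i$ are disjoint (Theorem~\ref{th:nested}).

\item For demands that sum a fixed function over $m$ records, these two cases need no rank assumption, and the i.i.d.\ records may have any strictly positive joint distribution. For $K\le3$ and integer-valued sums, the optimal rate is $\frac{\Delta}{2}\log_2m+O(\log\log m)$ bits, with an explicit $\Delta$ (Theorem~\ref{th:agg}).
\end{itemize}
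We do not prove that the lifting is optimal for all high-rank demands when $K\ge4$ and the sets $S_i$ are arbitrary.

\subsection{State of the Art}
\textbf{Communication complexity:}
Our starting point is the box inequality of Babai, Nisan and Szegedy~\cite{BNS}. Babai, Hayes and Kimmel~\cite{BHK} extended their method to multi-valued functions and a helper who sees all inputs; see also~\cite{Shr}. Viola and Wigderson~\cite{VW} used its multiplicativity to treat many instances. These works are the closest precedents for Lemma~\ref{lem:corr} and for the converse in Theorem~\ref{th:generic}. They concern a function that the players compute jointly. Exact rates for distinct, dependent demands require in addition a multiplicative comparison of exponentially small probabilities (Lemma~\ref{lem:transfer}) and a substitute for submodularity (Lemma~\ref{lem:views}).

\textbf{Index coding and coded computing:}
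Treating non-linear functions as vectors is familiar from private computation~\cite{Kar}. For $D=1$, our interpolation code uses MDS codes in the manner of local graph coloring~\cite{SDL}. Proposition~\ref{prop:genie} is a function-space analogue of the acyclic bound in index coding~\cite{BBJK}. We also use the covering by translates of~\cite{AHLSW}.

\textbf{Computation broadcast:}
Two users with complementary side information and compatible or binary-input demands were treated in~\cite{RD}. Sun and Jafar~\cite{SJ} showed that entropies alone do not determine the two-user non-linear rate. The extended version~\cite{MKD} of~\cite{DKM} adds multi-letter converses and solves several special binary cases. To our knowledge, the optimal rate was not known for generic polynomial demands or for general three-user aggregate demands. The linear three-user formula that we use is due to Yao and Jafar~\cite{YJ3}. Their converse does not apply to our problem, because here the users' side information jointly determines symbols that are independent of it in the linear model.

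\section{System Model}
The master stores $X=(X_1,\dots,X_N)$, where $X_j$ takes values in a finite set $\cX_j$. The datasets are independent and uniform, except in Theorem~\ref{th:agg}. Write $X_S=(X_j)_{j\in S}$ and $\cX_S=\prod_{j\in S}\cX_j$. User $i\in[K]$ stores $X_{S_i}$ and requests $f_i(X)\in\Fq^{b_i}$. Let $B=\sum_ib_i$. Logarithms, entropies and rates are in base $q$ unless stated otherwise.

A code maps $n$ i.i.d.\ instances $X^n=(X(1),\dots,X(n))$ to one of at most $q^{nR}$ messages. User $i$ estimates its $n$ demands from the message and $X^n_{S_i}$. The optimal rate $R^*$ is the infimum of the rates $R$ at which the error probability can tend to zero.

Let $\omega_n$ be the largest probability that all users guess all their demands with no message. A code of rate $R$ succeeds with probability at most $q^{nR}\omega_n$. Hence, if a constant $C$ satisfies
\begin{equation}\label{eq:guess}
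\omega_n\le C(n+1)\,q^{-n\sigma}\quad\text{for all }n,
\end{equation}
then $R^*\ge\sigma$, and the success probability decays exponentially at rates below $\sigma$. We prove all our converses in this form.\footnote{They also apply when the rate is measured by the entropy of the message, as in~\cite{DKM,MKD}. If $H(M)\le nR$, Markov's inequality gives a set of at most $q^{n(R+\eta)}$ messages with total probability at least $\eta/(R+\eta)$.}

Fix a base point $0\in\cX_j$ for each $j$. Subtracting constants, we assume $f_i(0)=0$.

\begin{defi}[\textbf{Components}]
For $g:\cX_{[N]}\to\Fq$ and $T\subseteq[N]$, let
\[
g^T(x)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,g(x_{T'},0_{[N]\setminus T'}).
\]
Let $\cF_T$ be the span of the $T$-components of the $B$ scalar demands, and put
\[
\cF=\bigoplus_{T}\cF_T,\qquad V_S=\bigoplus_{T\subseteq S}\cF_T,\qquad U_i=V_{S_i}+\operatorname{span}(f_i).
\]
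\end{defi}
The function $g^T$ depends only on $x_T$ and vanishes when $x_j=0$ for some $j\in T$. By M\"obius inversion, $g=\sum_Tg^T$ is the unique decomposition with these properties, so the sums are direct. Let $d=\dim\cF\le2^NB$; we may assume $d\ge1$. We have $V_S\cap V_{S'}=V_{S\cap S'}$, but $V_S+V_{S'}$ can be smaller than $V_{S\cup S'}$. This difference is what a genie gives away.

\begin{defi}[\textbf{Lifted problem}]
In the lifted problem, the data is a linear functional $Y\in\cF^*$. User $i$ knows the restriction of $Y$ to $V_{S_i}$ and requests $Y(f_i)$. We write $\Rl$ for the infimum of the rates of zero-error block codes, linear or not, for this problem.
\end{defi}
The master can apply such a code to the evaluation functional $g\mapsto g(X)$, which user $i$ knows on $V_{S_i}$. Therefore, for every data distribution,
\begin{equation}\label{eq:ach}
R^*\le\Rl\le d .
\end{equation}

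For $K=3$, the value of $\Rl$ is known. For a subspace $L\subseteq\cF$, let $r_i(L)=\dim(L+V_{S_i})-\dim V_{S_i}$. Let $a_i=r_i(U_i)$ and $a=a_1+a_2+a_3$. Put $U_{ij}=U_i\cap U_j$, $U_{123}=U_1\cap U_2\cap U_3$, and $U_{k(ij)}=U_k\cap(U_i+U_j)$. By~\cite[Theorem~1]{YJ3}, over every finite field $\Rl$ is the maximum, over the permutations $(i,j,k)$ of $(1,2,3)$, of the two quantities
\begin{align}
&a-r_j(U_{ij})-r_k(U_{k(ij)}),\label{eq:yj1}\\
&a-\tfrac12\Big(\min_{\ell}r_\ell(U_{123})+r_i(U_{ij}+U_{ik})+r_j(U_{j(ik)})+r_k(U_{k(ij)})\Big).\label{eq:yj2}
\end{align}
The case $K<3$ follows by adding users with no demand.

We next define the parameter that controls our converses. For multilinear forms it is the analytic rank of Gowers and Wolf~\cite{GW}.

\begin{defi}[\textbf{Rank}]\label{def:rank}
Fix a nontrivial additive character $\chi$ of $\Fq$. For $T\ne\emptyset$ and $g:\cX_T\to\Fq$, let
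\[
\partial_Tg(x^0,x^1)=\sum_{s\in\{0,1\}^T}(-1)^{|T|-|s|}\,g\big((x_j^{s_j})_{j\in T}\big),\qquad
\beta_T(g)=\E\,\chi\big(\partial_Tg(X^0,X^1)\big),
\]
where $X^0,X^1$ are independent and uniform on $\cX_T$. The demands have \emph{rank at least $\lambda$} if $\beta_T(g)\le q^{-\lambda}$ for all $T\neq\emptyset$ and all nonzero $g\in\cF_T$.
\end{defi}
The number $\beta_T(g)$ lies in $[0,1]$. It is multiplicative for sums of functions of independent blocks of variables. Applying Cauchy--Schwarz once for each $j\in T$ gives the box inequality~\cite{BNS,VW}: if $|u_j|\le1$ and $u_j$ does not depend on $x_j$, then
\begin{equation}\label{eq:box}
\Big|\E\Big[\chi(g(X_T))\prod_{j\in T}u_j(X_T)\Big]\Big|\le\beta_T(g)^{2^{-|T|}} .
\end{equation}

With $h_2$ denoting binary entropy in bits, our error term is defined for $\lambda\ge12\cdot4^Nd$ by
\begin{equation}\label{eq:eps}
\delta=\frac{6\cdot4^Nd}{\lambda}\le\frac12,\qquad \varepsilon=h_2(\delta)+d\delta=O\Big(\frac{\log\lambda}{\lambda}\Big).
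\end{equation}

\section{Three Users: Examples}
The optimality claims in this section follow from Theorems~\ref{th:three} and~\ref{th:agg}.

\begin{ex}[\textbf{Inner products}]
Let $q$ be odd, $X_1,X_2,X_3\in\Fq^m$, and $S_i=[3]\setminus\{i\}$. Put $v_1=\langle X_2,X_3\rangle$, $v_2=\langle X_1,X_3\rangle$ and $v_3=\langle X_1,X_2\rangle$, so that user $i$ knows $v_i$. The demands are
\[
f_1=v_2+v_3,\qquad f_2=v_1+v_3,\qquad f_3=v_1-v_2 .
\]
They have rank $m$. The spaces $U_{12},U_{13},U_{23}$ are spanned by $z_{12}=v_1+v_2+v_3$, $z_{13}=v_1-v_2-v_3$ and $z_{23}=v_1-v_2+v_3$, respectively. For two instances, the master sends $z_{12}(1)$, $z_{23}(2)$ and $z_{13}(1)+z_{13}(2)$, as in~\cite[Example~2]{YJ3}.\footnote{In that linear example $v_1,v_2,v_3\in\mathbb F_3$ are the datasets, and $\lambda$ can be taken arbitrarily large. Theorem~\ref{th:three} then gives exactly $3/2$, in agreement with~\cite{YJ3}. The rate $1.42$ reported for it in~\cite[Example~2]{DKM} is therefore not achievable.} The optimal rate is $3/2-O(\log m/m)$. Any two users together store all the data, so the genie-aided bound of~\cite[Proposition~2]{DKM} is at most $1$.
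\end{ex}

\begin{ex}[\textbf{Counting queries}]
A table has $m$ i.i.d.\ rows $(x_1,x_2,x_3)\in\{0,1\}^3$ with any strictly positive distribution, and $X_j$ is its $j$th column. The three users request the numbers of rows satisfying $x_1\wedge x_2\wedge x_3$, $x_1\vee x_2\vee x_3$, and $x_1\wedge(x_2\vee x_3)$. These are the predicates of~\cite[Example~1]{DKM}.

If $S_i=\{i\}$, the spaces $U_i$, taken over $\mathbb Q$, are independent. The optimal rate is $\frac32\log_2m+O(\log\log m)$ bits, which separate transmission attains.

If $S_i=[3]\setminus\{i\}$, then (\ref{eq:yj1}) and (\ref{eq:yj2}) both equal $2$, and the optimal rate is $\log_2m+O(\log\log m)$ bits. Let $c_T$ count the rows with $x_j=1$ for all $j\in T$. The master compresses $M_1=2c_{123}-c_{23}$ and $M_2=c_2-c_{12}+c_{13}-c_{123}$, and the users compute
\[
f_1=\tfrac12(M_1+c_{23}),\qquad f_2=M_1+M_2+c_1+c_3-2c_{13},\qquad f_3=M_2-c_2+2c_{12}.
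\]
\end{ex}

\section{$K$ Users: Achievability and Matching Converses}
In Lemmas~\ref{lem:corr}--\ref{lem:views} and Proposition~\ref{prop:genie}, the datasets are independent and uniform, and the demands have rank at least $\lambda\ge12\cdot4^Nd$. For a nonempty family $\cS$ of subsets of $[N]$, write $V_\cS=\sum_{S\in\cS}V_S$.

\begin{lem}\label{lem:corr}
Let $g_1,\dots,g_n\in\cF$, with $w$ of them outside $V_\cS$. If $|u_S|\le1$ for all $S\in\cS$, then
\[
\Big|\E\Big[\chi\Big(\sum_tg_t(X(t))\Big)\prod_{S\in\cS}u_S(X_S^n)\Big]\Big|\le q^{-\lambda w/4^N}.
\]
\end{lem}
\begin{proof}
Assume $w\ge1$. For each $g_t\notin V_\cS$, choose a maximal set $T_t$ such that $g_t^{T_t}\ne0$ and $T_t$ lies in no member of $\cS$. Then $g_t^{T'}=0$ for all $T'\supsetneq T_t$. Some set $T$ equals $T_t$ for all $t$ in a set $J$ with $|J|\ge w/2^N$.

Condition on all variables except the blocks $(X_j(t))_{t\in J}$, $j\in T$. Expand each $g_t$ into components. Every factor other than $\chi(\sum_{t\in J}g_t^T(X(t)))$ is independent of at least one block. By (\ref{eq:box}) and multiplicativity, the conditional expectation has modulus at most $\prod_{t\in J}\beta_T(g_t^T)^{2^{-|T|}}\le q^{-\lambda w/4^N}$.
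\end{proof}

We now interpolate between the original and the lifted problem. Under the law $Q_\cS$, the sequence $X^n$ is uniform. Given $X^n$, the functionals $Y(t)\in\cF^*$ are independent, and $Y(t)$ is uniform among those that agree on $V_\cS$ with evaluation at $X(t)$. Thus $Q_{\{[N]\}}$ describes the original problem. We write $Q_\cS[u]$ for an expectation. A \emph{test for $\cS$} is a function
\[
u(x^n,y^n)=\prod_{S\in\cS}u_S(x_S^n,y^n),\qquad 0\le u_S\le1 .
\]

\begin{lem}[\textbf{Transfer}]\label{lem:transfer}
If $V_\cS\subseteq V_{\cS'}$ and $u$ is a test for $\cS$, then for every $n$,
\[
Q_{\cS'}[u]\le q^{n\varepsilon}\,Q_\cS[u]+q^{-5dn}.
\]
\end{lem}
\begin{proof}
Write $V_{\cS'}=V_\cS\oplus G$ and $c=d-\dim V_\cS$. For $y\in(\cF^*)^n$, let $v_y(x^n)$ be $u(x^n,y)$ multiplied by the indicator that $y$ agrees with $x^n$ on every $V_S$, $S\in\cS$. This is a product of $[0,1]$-valued functions of the $x_S^n$. Expanding the indicator of agreement on $G$ in characters gives
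\begin{align*}
Q_\cS[u]&=q^{-nc}\sum_y\E[v_y],\\
Q_{\cS'}[u]&=q^{-nc}\sum_y\sum_{g\in G^n}\E\Big[v_y\,\chi\Big(\sum_t\big(g_t(X(t))-y_t(g_t)\big)\Big)\Big].
\end{align*}
At most $2^{nh_2(\delta)}q^{d\delta n}\le q^{n\varepsilon}$ sequences $g$ have at most $\delta n$ nonzero entries. Each of their terms has modulus at most $\E[v_y]$, so together they contribute at most $q^{n\varepsilon}Q_\cS[u]$.

By Lemma~\ref{lem:corr}, every other term has modulus at most $q^{-\lambda\delta n/4^N}=q^{-6dn}$. There are at most $q^{nd}q^{nc}$ pairs $(y,g)$, so these terms contribute at most $q^{-5dn}$.
\end{proof}

For each $n$, fix guesses $\gamma_i(X^n_{S_i})$ that attain $\omega_n$. Let $e_i$ be the indicator of $Y^n(f_i)=\gamma_i(X^n_{S_i})$, which is a test for $\{S_i\}$. If a subspace $L$ contains $V_\cS+V_{S_i}$, then under $Q_\cS$ all extensions of $Y^n|_L$ to $L+U_i$ are equally likely given $X^n$. Distinct extensions give distinct values of $Y^n(f_i)$. Hence
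\begin{equation}\label{eq:fresh}
Q_\cS\big[e_i\,\big|\,X^n,\,Y^n|_L\big]\le q^{-n\dim((L+U_i)/L)} .
\end{equation}

\begin{prop}\label{prop:genie}
For any distinct users $i_1,\dots,i_k$,
\[
R^*\ge\sum_{\ell=1}^kc_\ell-(K+1)\varepsilon,\qquad
c_\ell=\dim\frac{U_{i_1}+\dots+U_{i_\ell}}{U_{i_1}+\dots+U_{i_{\ell-1}}+V_{S_{i_\ell}}}.
\]
\end{prop}
\begin{proof}
Let $\cS_\ell=\{\emptyset,S_{i_1},\dots,S_{i_\ell}\}$ and $p_\ell=Q_{\cS_\ell}[e_{i_1}\cdots e_{i_\ell}]$, with $p_0=1$. By (\ref{eq:fresh}) and Lemma~\ref{lem:transfer},
\[
p_\ell\le q^{-nc_\ell}\,Q_{\cS_\ell}[e_{i_1}\cdots e_{i_{\ell-1}}]\le q^{-nc_\ell}\big(q^{n\varepsilon}p_{\ell-1}+q^{-5dn}\big).
\]
Lemma~\ref{lem:transfer} also gives $\omega_n\le q^{n\varepsilon}p_k+q^{-5dn}$. Since $\sum_\ell c_\ell\le d$, induction yields $\omega_n\le(k+2)\,q^{n((k+1)\varepsilon-\sum_\ell c_\ell)}$.
\end{proof}

We next show that this bound is asymptotically attained for almost all polynomial demands.

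\begin{theo}[\textbf{Generic polynomial demands}]\label{th:generic}
Fix $q$, $K$, $N$, $D\ge1$, the sets $S_i$ and the sizes $b_i$. Let the datasets be independent and uniform on $\Fq^m$, and put
\[
\Delta_D=\max_{T\subseteq[N],\,|T|\le D}\ \sum_{i:\,T\not\subseteq S_i}b_i .
\]
Every choice of polynomial demands of degree at most $D$ satisfies $R^*\le\Delta_D$. All but an $O(q^{-m/2})$ fraction of these choices satisfy $R^*\ge\Delta_D-O(\log m/m)$.
\end{theo}
\begin{proof}
\emph{a) Encoding.} Index the scalar demands as $g_1,\dots,g_B$. Their components vanish for $|T|>D$. Choose $s$ with $q^s\ge B$, and identify the values of a function on $s$ instances with an element of $\mathbb F_{q^s}$, by an $\Fq$-linear bijection. Fix distinct $\alpha_1,\dots,\alpha_B\in\mathbb F_{q^s}$.

For $1\le|T|\le D$, let $p_T(z)$ be the Lagrange interpolation polynomial with $p_T(\alpha_\ell)=g_\ell^T$ for every demand $\ell$ of a user $i$ with $T\not\subseteq S_i$. There are at most $\Delta_D$ such conditions, so $\deg p_T<\Delta_D$. The coefficients of $p_T$ depend only on the datasets in $T$. The master sends the $\Delta_D$ coefficients of $\sum_Tp_T$.

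\emph{b) Decoding.} User $i$ computes and subtracts $p_T$ for every $T\subseteq S_i$. For each of its demands $\ell$, it evaluates the remainder at $\alpha_\ell$ and obtains $\sum_{T\not\subseteq S_i}g_\ell^T$. It then adds the remaining components, which it knows. Thus $R^*\le\Delta_D$.

\emph{c) Rank of random demands.} Draw the $g_\ell$ independently and uniformly. Fix a nonzero $c\in\Fq^B$ and a set $T$ with $1\le|T|\le D$. Then $g=\sum_\ell c_\ell g_\ell$ is a uniform polynomial of degree at most $D$.

Suppose $x_j^0\ne x_j^1$ for all $j\in T$, and choose coordinates $r_j$ in which they differ. The linear functional $g\mapsto\partial_Tg^T(x^0,x^1)$ is nonzero on the monomial $\prod_{j\in T}x_{j,r_j}$. Its value at $g$ is therefore uniform on $\Fq$. Only the other pairs $(x^0,x^1)$ contribute to the mean of $\beta_T(g^T)$, so this mean is at most $Nq^{-m}$.

By Markov's inequality and a union bound, with probability at least $1-N2^Nq^{B-m/2}$ we have $\beta_T(g^T)\le q^{-m/2}$ for all such $c$ and $T$. The demands then have rank at least $m/2$. Since $\beta_T(0)=1$, the components $g_1^T,\dots,g_B^T$ are also linearly independent for each such $T$.

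\emph{d) Converse.} Assume $\Delta_D>0$ and let $T$ attain it. Apply Proposition~\ref{prop:genie} to the users with $T\not\subseteq S_i$, in any order. Projection onto $\cF_T$ annihilates their spaces $V_{S_i}$ and leaves their demands independent. Hence $c_\ell=b_{i_\ell}$ for every $\ell$, and $R^*\ge\Delta_D-(K+1)\varepsilon$ with $\lambda=m/2$ and $m$ large.
\end{proof}

Theorem~\ref{th:generic} locates the gap between the graph-based and genie-aided bounds of~\cite{DKM} for these demands. If $q\ge B$, the code above has blocklength one, and its message classes are independent sets of the broadcast graph. The characteristic-graph rate of~\cite[Theorem~1]{DKM} is then at most $\Delta_D$, so it is asymptotically optimal. In contrast, take $N=K$, $S_i=[K]\setminus\{i\}$ and $b_i=1$. The genie-aided bound is at most $1$, while $\Delta_D=\min(D,K)$.

The theorem also guides the choice of side information. Let $b_i=1$ and $D\le N$, and let user $i$ store $s_i$ datasets. Averaging over the sets $T$ of size $D$ gives
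\[
\Delta_D\ge K-\sum_{i=1}^K\binom{s_i}{D}\Big/\binom ND .
\]
Equality holds exactly when every $D$-set lies in the same number of sets $S_i$, that is, when the $S_i$ form a $D$-wise balanced design.

For three users with dependent demands, Proposition~\ref{prop:genie} is not sufficient, because (\ref{eq:yj2}) need not be an integer. We need an inequality that also accounts for intersections of subspaces.

A \emph{view} is a pair $A=(S,L)$ with $V_S\subseteq L\subseteq\cF$. Views are ordered by inclusion in both entries, and $(S,L)\wedge(S',L')=(S\cap S',L\cap L')$ is again a view. Let $Z_A=(X_S^n,Y^n|_L)$. Under $Q_{\{S\}}$, it is uniform on a set $\cZ_A$ of size
\begin{equation}\label{eq:size}
|\cZ_A|=|\cX_S|^n\,q^{n(\dim L-\dim V_S)} .
\end{equation}
Let $\mu$ be $Q_{\{[N]\}}$ conditioned on all guesses being correct. Define
\[
\rho_A(z)=|\cZ_A|\,\mu(Z_A=z),\qquad \kappa(A)=\tfrac1n\,\E_\mu\log\rho_A(Z_A).
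\]
Thus $n\kappa(A)$ is the amount by which the entropy of $Z_A$ under $\mu$ falls short of $\log|\cZ_A|$. We have $\kappa(\emptyset,\{0\})=0$ and $\kappa([N],\cF)=-\frac1n\log\omega_n$. The view of user $i$ is $A_i=(S_i,U_i)$.

\begin{lem}\label{lem:views}
Let $A=(S,L)$, $A'=(S',L')$ and $A_i$ all lie below a view $W$. Then
\[
\kappa(W)\ge\kappa(A)+\kappa(A')-\kappa(A\wedge A')+c-2\varepsilon-\frac{\log6}{n},\qquad
c=\dim\frac{L+L'+U_i}{L+L'+V_{S_i}} .
\]
\end{lem}
\begin{proof}
\emph{a) The test.} Put $A''=A\wedge A'$, $\cS=\{S,S'\}$ and
\[
\psi=\frac{\rho_A(Z_A)\,\rho_{A'}(Z_{A'})}{\max\{\rho_{A''}(Z_{A''}),1\}} .
\]
Guessing according to the most likely value of $Y^n$ shows that $\omega_n\ge q^{-nd}$. Since $\mu(Z_A=z)\le|\cX_S|^{-n}/\omega_n$, we get $\rho_A\le q^{2nd}$, and likewise $\rho_{A'}\le q^{2nd}$. As $Z_{A''}$ is a function of $Z_A$, the function $q^{-4nd}\psi$ is a test for $\cS$.

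\emph{b) Its mean.} The pair $(Z_A,Z_{A'})$ determines $X^n_{S\cup S'}$ and $Y^n|_{L+L'}$. Under $Q_\cS$, each of its values therefore has probability at most
\[
|\cX_{S\cup S'}|^{-n}\,q^{-n(\dim(L+L')-\dim V_\cS)}=\frac{|\cZ_{A''}|}{|\cZ_A|\,|\cZ_{A'}|}.
\]
The equality follows from (\ref{eq:size}), the dimension formula, and $V_S\cap V_{S'}=V_{S\cap S'}$. Both $Z_A$ and $Z_{A'}$ restrict to the same value of $Z_{A''}$. Summing over the values $z''$ with $\mu(z'')>0$ gives
\[
Q_\cS[\psi]\le\sum_{z''}\ \sum_{z,z'\text{ restricting to }z''}\frac{\mu(z)\,\mu(z')}{\mu(z'')}=1 .
\]

\emph{c) Adding user $i$.} Let $\cS'=\{S,S',S_i\}$ and $W=(S_W,L_W)$. Apply (\ref{eq:fresh}) to the subspace $L+L'+V_{S_i}$, and use Lemma~\ref{lem:transfer} twice:
\begin{align*}
Q_{\cS'}[\psi e_i]&\le q^{-nc}\,Q_{\cS'}[\psi]\le q^{-nc}\big(q^{n\varepsilon}+q^{-nd}\big),\\
Q_{\{S_W\}}[\psi e_i]&\le q^{n\varepsilon}\,Q_{\cS'}[\psi e_i]+q^{-nd}\le3\,q^{n(2\varepsilon-c)} .
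\end{align*}
The last step uses $c\le d$.

\emph{d) Change of measure.} The function $\psi e_i$ depends only on $Z_W$. Under $\mu$, we have $e_i=1$ and $\psi>0$ almost surely. Jensen's inequality gives
\[
\E_\mu\log\psi-n\kappa(W)\le\log\E_\mu\frac{\psi e_i}{\rho_W}\le\log Q_{\{S_W\}}[\psi e_i].
\]
Also, $\E_\mu[1/\rho_{A''}]\le1$, so
\[
\E_\mu\log\max\{\rho_{A''},1\}\le n\kappa(A'')+\E_\mu\log(1+1/\rho_{A''})\le n\kappa(A'')+\log2 .
\]
Substituting these bounds proves the lemma.
\end{proof}

\begin{theo}[\textbf{Three users}]\label{th:three}
Let $K\le3$, let the sets $S_i$ be arbitrary, and let the datasets be independent and uniform. If the demands have rank at least $\lambda\ge12\cdot4^Nd$, then
\[
\Rl-6\varepsilon\le R^*\le\Rl ,
\]
where $\Rl$ is given by (\ref{eq:yj1})--(\ref{eq:yj2}).
\end{theo}
\begin{proof}
The upper bound is (\ref{eq:ach}). Take $K=3$. Write $\kappa_*=-\frac1n\log\omega_n$, $\kappa_i=\kappa(A_i)$, $\kappa_{ij}=\kappa(A_i\wedge A_j)$ and $\kappa_{123}=\kappa(A_1\wedge A_2\wedge A_3)$. Let $\eta=2\varepsilon+(\log6)/n$.

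By the modular law, the number $c$ in Lemma~\ref{lem:views} equals $a_i-r_i(U_i\cap(L+L'))$. The lemma thus gives, for every permutation $(i,j,k)$,
\begin{align}
\kappa_*&\ge\kappa_i+\kappa_j-\kappa_{ij}+a_k-r_k(U_{k(ij)})-\eta,\label{eq:I}\\
\kappa_i&\ge\kappa_{ij}+\kappa_{ik}-\kappa_{123}+a_i-r_i(U_{ij}+U_{ik})-\eta,\label{eq:II}\\
\kappa_i&\ge\kappa(S,L)+a_i-r_i(L)-\eta\qquad\text{for every view }(S,L)\le A_i.\label{eq:III}
\end{align}
For (\ref{eq:I}), take $W=([N],\cF)$, the views $A_i,A_j$, and user $k$. For (\ref{eq:II}), take $W=A_i$, the views $A_i\wedge A_j$ and $A_i\wedge A_k$, and user $i$. For (\ref{eq:III}), take $W=A_i$, two copies of $(S,L)$, and user $i$. In particular, $\kappa_i\ge a_i-\eta$.

In (\ref{eq:I}), substitute $\kappa_i\ge a_i-\eta$ and $\kappa_j-\kappa_{ij}\ge a_j-r_j(U_{ij})-\eta$. This shows that $\kappa_*+3\eta$ is at least (\ref{eq:yj1}).

Next, add (\ref{eq:I}) for $(i,j,k)$ and for $(i,k,j)$, and bound $\kappa_i-\kappa_{ij}-\kappa_{ik}$ by (\ref{eq:II}):
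\[
2\kappa_*\ge\kappa_1+\kappa_2+\kappa_3-\kappa_{123}+a-r_i(U_{ij}+U_{ik})-r_j(U_{j(ik)})-r_k(U_{k(ij)})-3\eta .
\]
For any $\ell$, three uses of (\ref{eq:III}) give $\kappa_1+\kappa_2+\kappa_3-\kappa_{123}\ge a-r_\ell(U_{123})-3\eta$. Hence $\kappa_*+3\eta$ is also at least (\ref{eq:yj2}). Therefore $\omega_n\le6^3q^{-n(\Rl-6\varepsilon)}$.
\end{proof}

No formula for $\Rl$ is known for general $K$, since it includes index coding. Under a nesting condition, we can nevertheless convert any code for the non-linear problem into a code for the lifted one.

Let $\cH_j=\{i:j\in S_i\}$ be the set of users that store dataset $j$, and let $\cH_T=\bigcap_{j\in T}\cH_j$. Call an instance \emph{nested} if every $T$ with $\cF_T\ne\{0\}$ and $\cH_T\ne\emptyset$ contains some $j$ with $\cH_j=\cH_T$. This holds for all demands if any two sets $\cH_j$ are disjoint or comparable. In particular, it holds if the $S_i$ are pairwise disjoint or form a chain.

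\begin{theo}[\textbf{Nested instances}]\label{th:nested}
Consider a nested instance with any number of users and independent uniform datasets. If the demands have rank at least $\lambda\ge12\cdot4^Nd$, then
\[
\Rl-(N+1)\varepsilon\le R^*\le\Rl .
\]
\end{theo}
\begin{proof}
Let $\cS=\{S_1,\dots,S_K\}$ and $p=Q_\cS[e_1\cdots e_K]$. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:n1}
\omega_n\le q^{n\varepsilon}p+q^{-5dn}.
\end{equation}

\emph{a) Ordering the datasets.} Assume $|\cH_1|\ge\dots\ge|\cH_N|$, and let $J=\{j:\cH_j\ne\emptyset\}$. For $j\in J$, put
\[
\Gamma_j=\{j'<j:\cH_{j'}\supseteq\cH_j\},\qquad G_j=\bigoplus_{T:\ j\in T\subseteq\Gamma_j\cup\{j\}}\cF_T .
\]
If $j\in S_i$, then $\Gamma_j\subseteq S_i$ and $G_j\subseteq V_{S_i}$. If $\cF_T\neq\{0\}$ and $\cH_T\ne\emptyset$, nesting and the ordering force $\cH_j=\cH_T$ for $j=\max T$, so $\cF_T\subseteq G_j$. Hence $V_\cS=\bigoplus_{j\in J}G_j$.

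\emph{b) Near-uniformity.} Let $Y_j=Y^n|_{G_j}$. Under $Q_\cS$, it is a function of $(X_j^n,X^n_{\Gamma_j})$. Let $\pi_j(\cdot\mid x^n_{\Gamma_j})$ be its conditional law given $X^n_{\Gamma_j}$, and consider the event
\[
\mathcal E_j=\big\{\pi_j(Y_j\mid X^n_{\Gamma_j})>2q^{n\varepsilon}q^{-n\dim G_j}\big\}.
\]
It has the same probability $\theta$ under $Q_\cS$ and under $Q_{\{\Gamma_j\cup\{j\}\}}$. Let $\theta'$ be its probability under $Q_{\{\Gamma_j\}}$, where $Y_j$ is uniform and independent of $X^n$. The definition of $\mathcal E_j$ gives $\theta\ge2q^{n\varepsilon}\theta'$. Its indicator is a test for $\{\Gamma_j\}$, so Lemma~\ref{lem:transfer} gives $\theta\le q^{n\varepsilon}\theta'+q^{-5dn}$. Thus $\theta\le2q^{-5dn}$.

\emph{c) Simulation.} Now let $Y^n$ be uniform, as data for the lifted problem. Draw a public table of independent entries $\xi_j(x^n_{\Gamma_j},y_j)$. Each entry follows the $Q_\cS$-law of $X_j^n$ given $(X^n_{\Gamma_j},Y_j)=(x^n_{\Gamma_j},y_j)$, and is arbitrary if this condition has probability zero. Define $\tilde X_j^n=\xi_j(\tilde X^n_{\Gamma_j},Y_j)$ for $j\in J$ in increasing order. By step a), user $i$ can compute $\tilde X^n_{S_i}$. It guesses $\gamma_i(\tilde X^n_{S_i})$.

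On the support of $Q_\cS$, the ratio of the law of $(\tilde X^n_J,Y^n)$ to the $Q_\cS$-law of $(X^n_J,Y^n)$ equals
\[
\prod_{j\in J}\frac{q^{-n\dim G_j}}{\pi_j(y_j\mid x^n_{\Gamma_j})}.
\]
Outside $\bigcup_j\mathcal E_j$, this is at least $(2q^{n\varepsilon})^{-N}$. For some fixed table, all guesses are therefore correct on a set $\mathcal C\subseteq(\cF^*)^n$ of density
\begin{equation}\label{eq:n2}
p'\ge(2q^{n\varepsilon})^{-N}\big(p-2Nq^{-5dn}\big).
\end{equation}

\emph{d) Covering.} By linearity, each user's side information determines its demand on every translate of $\mathcal C$. A choice of $k$ random translates leaves at most $q^{nd}e^{-kp'}$ points uncovered on average. If $p'>0$, at most $(1+nd\ln q)/p'$ translates therefore cover $(\cF^*)^n$. Naming a translate that contains $Y^n$ is a zero-error code, so
\[
p'\le(1+nd\ln q)\,q^{-n\Rl}.
\]
Together with (\ref{eq:n1}), (\ref{eq:n2}) and $\Rl\le d$, this proves (\ref{eq:guess}) with $\sigma=\Rl-(N+1)\varepsilon$.
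\end{proof}

Finally, we remove the assumptions on rank and independence for aggregate demands. Let $X_j=(X_{j,1},\dots,X_{j,m})\in\cA_j^m$, with $\cA_j$ finite. The \emph{records} $(X_{1,r},\dots,X_{N,r})$, $r\in[m]$, are i.i.d.\ with law $P$ on $\cA=\prod_j\cA_j$. User $i$ requests
\[
f_i(X)=\sum_{r=1}^m\varphi_i(X_{1,r},\dots,X_{N,r}).
\]
Assume $\varphi_i(0)=0$. Summation over records is injective on functions that vanish at $0$, and it commutes with taking components. The lifted problem is therefore that of $\varphi_1,\dots,\varphi_K$, and does not depend on $m$ or $P$.

\begin{theo}[\textbf{Aggregate demands}]\label{th:agg}
Fix a strictly positive law $P$, the sets $S_i$, and arbitrary functions $\varphi_i$. Let $m\to\infty$.
\begin{enumerate}
\item Let $\varphi_i$ take values in $\Fq^{b_i}$ with $q$ prime.\footnote{This covers all finite fields, since a sum in $\mathbb F_{p^s}$ is a vector of $s$ sums in $\mathbb F_p$.} If $K\le3$ or the instance is nested, then
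\[
\Rl-O(\log m/m)\le R^*\le\Rl .
\]
\item Let $\varphi_i$ take values in $\mathbb Z^{b_i}$, and let $K\le3$. Then the optimal rate is
\[
\tfrac{\Delta}{2}\log_2m+O(\log\log m)\ \text{ bits},
\]
where $\Delta$ is the maximum of (\ref{eq:yj1})--(\ref{eq:yj2}) computed over $\mathbb Q$.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{a) Uniform records.} Let $q$ be prime and $\chi(v)=\exp(2\pi\mathrm{i}v/q)$. Let $g$ be a nonzero combination of the $T$-components of the $\varphi_i$, and choose $x$ with $g(x)\ne0$. Then $\partial_Tg(0,x)=g(x)\ne0$, so
\[
\beta_T(g)\le1-\frac{1-\cos(2\pi/q)}{|\cA|^2}\le1-\frac{8}{|\cA|^2q^2}.
\]
By multiplicativity, sums over $m'$ uniform records have rank at least
\begin{equation}\label{eq:aggrank}
\lambda=\frac{8m'}{|\cA|^2q^2\ln q}.
\end{equation}
Once $\lambda\ge12\cdot4^Nd$, the proofs of Theorems~\ref{th:three} and~\ref{th:nested} give (\ref{eq:guess}) with $\sigma=\Rl-\max(6,N+1)\,\varepsilon$.

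\emph{b) General records.} Write $P=\tau\,\mathrm{Unif}(\cA)+(1-\tau)P'$ with $\tau>0$, and generate each record by first choosing a component of this mixture. Call an instance \emph{good} if at least $m'=\lfloor\tau m/2\rfloor$ of its records come from the uniform component. By the Chernoff bound, an instance fails to be good with probability at most $e^{-\tau m/8}$.

Condition on all component choices, and on all records except the first $m'$ uniform records of each good instance. This fixes part of the side information and shifts the demands by constants. With $n'$ good instances, step a) bounds the conditional guessing probability by $C(n+1)q^{-n'\sigma}$. Averaging gives
\[
\omega_n\le C(n+1)\big(q^{-\sigma}+e^{-\tau m/8}\big)^n,
\]
and hence
\begin{equation}\label{eq:aggconv}
R^*\ge\sigma-\log\big(1+q^de^{-\tau m/8}\big).
\end{equation}
For fixed $q$, (\ref{eq:ach}), (\ref{eq:eps}), (\ref{eq:aggrank}) and (\ref{eq:aggconv}) prove the first claim.

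\emph{c) Integer converse.} The dimensions in (\ref{eq:yj1})--(\ref{eq:yj2}) are obtained by finitely many Gaussian eliminations on fixed rational matrices. They are unchanged modulo every sufficiently large prime $q$, so $\Rl=\Delta$ for such $q$.

A code for the integer sums also delivers them modulo $q$. By Bertrand's postulate, choose a prime $q$ between $\sqrt m/(2\ln m)$ and $\sqrt m/\ln m$. Then (\ref{eq:aggrank}) gives $\lambda=\Omega(\ln m)$, so $\varepsilon=O(\ln\ln m/\ln m)$. By (\ref{eq:aggconv}), the rate in bits is at least
\[
(\Delta-O(\varepsilon))\log_2q-o(1)=\tfrac\Delta2\log_2m-O(\log\log m).
\]

\emph{d) Integer achievability.} Choose instead a prime $q$ between $\sqrt m\ln m$ and $2\sqrt m\ln m$. By (\ref{eq:ach}), the residues of the demands can be delivered with $\Delta\log_2q+o(1)$ bits per instance. By Hoeffding's inequality, all demanded sums lie at distance less than $q/2$ from their means, except with probability $\exp(-\Omega(\ln^2m))$. Outside this event, the residues determine the sums. The master lists the exceptional instances and sends their demands uncoded. By the law of large numbers in $n$, this costs $o(1)$ further bits per instance.
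\end{proof}

\textbf{Discussion.}
For the demands treated here, the leading term of the optimal rate depends only on the linear relations among the components of the demands and on which users can evaluate each component. For aggregate demands, it does not depend on the strictly positive record distribution. The required rank grows exponentially with $N$, so the converses say nothing about small non-linear instances such as the single-bit example of~\cite{DKM}. The main open question is whether $\Rl-R^*$ vanishes with growing rank for every instance with $K\ge4$. Theorem~\ref{th:generic} settles this for generic polynomials and Theorem~\ref{th:nested} for nested instances. Our simulation does not extend to a component that some user can evaluate while each of its datasets is also stored by a user who cannot.

\end{document}
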